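\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\h}[1]{\widehat{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Forecasting the out-of-source error of rules that pool sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from $k$ sources are available, and we want the error that a rule will commit on a new source after it has been trained on $K\ge k$ sources. We consider rules that allocate each new observation to the best pool of at most $m$ sources, with arbitrary scores and an arbitrary learning algorithm, and more generally all stable selection rules. We give an explicit forecast, linear in the cross validation errors, and bound its bias and variance. For fixed $m$, its worst-case root mean square error is $\kappa^{-\min\{(k/K)^m,\,1/2\}}$ up to logarithmic factors, where $\kappa\le k$ is an effective number of sources. We prove that no estimator does better. Consistent forecasting is possible exactly when $K=o(k(\log\kappa)^{1/m})$. The key is a positivity theorem: in every hypergraph with edges of size at most $m$, the probability that a random subset of density $s$ contains no edge is a nonnegative combination of the powers of $1-s^m$.
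\end{abstract}

\section{Introduction}

A prediction rule for hospitals, devices or users is built from the sources recruited so far, and is then applied to a source that contributed nothing to it. Recruiting sources is expensive, so two questions arise together. How large is the error on a new source now? How large will it be when more sources have joined?

Multi-source cross validation addresses the first question. \citet{GS} hold out one source and train on the union of the others. \citet{AM} point out that two sources, both far from the test source, can imitate it once they are pooled. They define an \emph{out-of-source} (OOS) error in which the new observation is allocated to a single foreign source, and they give an unbiased and consistent estimator of it. We show that the effect of pooling they noticed also decides the answer to the second question.

The theory of cross validation concerns training sets no larger than the sample; see \citet{AZ} and \citet{NUW} for recent results. Even at the observed size, \citet{LB} show that little can be inferred about the expected error of an unrestricted black-box algorithm. Some structure is therefore needed.

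Forecasting beyond the sample is well understood for the number of unseen species, following \citet{GT} and \citet{ET}. \citet{OSW} proved that $k$ observations suffice up to sample sizes of order $k\log k$, and no further. \citet{PW} found the minimax error, $k^{-\min\{k/K,1/2\}}$ up to logarithmic factors. \citet{ZAB} extrapolate in the number of classes when every class is scored separately, and \citet{Pass} gives minimax limits for the probability of a success in many attempts.

In these problems the candidates act one at a time, and the target is a mixture of exponentials in the sample size. With pooling this fails. A pool is used only if the sample contains no better pool, and the better pools form an arbitrary hypergraph. The probability that a random set contains no edge has been studied through approximations for sparse hypergraphs \citep{MNPS} and through zero-free regions for bounded degrees \citep{GMPST}. Neither restriction is available here.

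We prove an exact representation of this probability for all hypergraphs (Theorem \ref{th.pos}), and use it to determine the minimax forecasting error. If sources interact in groups of at most $m$, the exponent $k/K$ becomes $(k/K)^m$ (Theorems \ref{th.upper} and \ref{th.lower}). The bounds hold in finite samples and allow $m$ to grow. For example, the effect of doubling the number of sources can be forecast if and only if $\log_2\log\kappa-m\to\infty$. At $m=1$ the exponent is that of \citet{PW}. The new content is the case $m\ge2$, for which we know of no earlier distribution-free guarantee.

Section \ref{sec.mot} gives a motivating example and Section \ref{sec.frame} describes the rules. Section \ref{sec.main} presents the forecast, its risk and the lower bound. Section \ref{sec.num} tabulates the rates and Section \ref{sec.disc} discusses the limitations. Appendix \ref{app.known} lists the standard results we use, and all proofs are in Appendix \ref{app.proofs}.

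\section{Motivation}\label{sec.mot}

The next example is a many-source version of Example 1 of \citet{AM}.

\begin{example}\label{ex.mot}
Let the sources have equal sizes, and let the sample mean of each be one of the $2J$ numbers $\pm10,\pm10^2,\ldots,\pm10^J$, with equal probabilities. A new observation $z$ is allocated to the pool of one or two sources whose mean is closest to $z$. The loss is the squared distance truncated at $1$, and is $1$ if there is no source. Take $z=0$. No single source is of any use. The loss is $0$ if two opposite means are present and $1$ otherwise. With a Poisson number of sources of mean $\lambda$, the expected loss is
\[
\big\{1-(1-e^{-\lambda/(2J)})^2\big\}^J ,
\]
which is close to $\exp\{-\lambda^2/(4J)\}$ for large $J$.
\end{example}

A useful pair among $K$ sources lies among the first $k$ with probability about $(k/K)^2$. This suggests that pairs are harder to forecast than single sources. In the example the useful pairs are disjoint. In general they overlap in an unknown way and have different losses, and it is not clear that any forecast is possible. We will see that overlaps do not make the problem harder.

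\section{Framework and notation}\label{sec.frame}

A statement about future sources requires a population of sources. Let $\CZ_0,\CZ_1,\CZ_2,\ldots$ be independent, finite, nonempty data sets with an unknown common law $P$. Their sizes may differ, and nothing is assumed about the dependence within a source. The new observation $Z$ is a uniformly chosen element of $\CZ_0$. We write $[n]=\{1,\ldots,n\}$, $T-l=T\setminus\{l\}$ and $\|X\|_2=(\E|X|^2)^{1/2}$.

Let $U_1,U_2,\ldots$ be independent uniform variables, drawn afresh for each new observation. Given a finite set $T$ of training sources, a \emph{rule} selects a subset $C(T)\subseteq T$, as a function of $Z$ and $(\CZ_l,U_l)_{l\in T}$. Using the subset $B$ costs a loss $\ell(B)\in[0,1]$, which is a function of $Z$ and $(\CZ_l,U_l)_{l\in B}$. Both functions are measurable and do not depend on how the sources are numbered. The empty set stands for a default prediction. The OOS error with $K$ sources is
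\[
\mu(K)=\E\,\ell\big(C([K])\big).
\]

Let $1\le m\le M$. The rule has \emph{size} $M$ and \emph{order} $m$ if, almost surely, the following hold for all $T$.
\begin{enumerate}[label=S.\arabic*:,ref=S.\arabic*,leftmargin=3em]
\item\label{S1} $|C(T)|\le M$.
\item\label{S2} If $C(T)\subseteq T'\subseteq T$, then $C(T')=C(T)$.
\item\label{S3} If $B\subseteq T$ and $C(T)\ne B$, then $C(B\cup I)\ne B$ for some $I\subseteq T\setminus B$ with $0\le|I|\le m$.
\end{enumerate}
Conditions \ref{S1} and \ref{S2} define a stable compression scheme \citep{BHMZ,CG}, here allowed to depend on $Z$. They imply \ref{S3} with $m=M$: take $I=C(T)\setminus B$. The order is the number of sources that may have to act together to overturn a selection. Order one corresponds to the conflict structure of \citet{CS}.

\begin{example}\label{ex.rules}
(a) \emph{Single sources.} Select the source that maximizes $|\CZ_l|/(-\log U_l)$ and train any algorithm on it. This allocates with probabilities proportional to the source sizes, as in \citet{AM}. Here $M=m=1$.

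(b) \emph{Best-pool rules.} Give each $B\subseteq T$ with $|B|\le m$ a score that depends only on $Z$ and the data in $B$. One choice is the likelihood of the features of $Z$ under a model fitted to the pool. Select the highest score, break ties by $\sum_{l\in B}U_l$, and train any algorithm on the selected pool. Here $M=m$.

(c) \emph{Pooled averages.} Let the response $y$ and the predictions $d_l$ of the individual sources lie in $[0,1]$. Predict $\bar d=\sum w_ld_l/\sum w_l$, where $w_l>0$ depends on $Z$ and $\CZ_l$. Split each $U_l$ into two independent uniforms and draw two sources $l,l'$ as in (a), with weights $w_l$. With $\ell=\{1+(y-d_l)(y-d_{l'})\}/2$ we get $2\mu(K)-1=\E(y-\bar d)^2$. Here $M=2$ and $m=1$: in \ref{S3}, let $I$ consist of a winner outside $B$ if there is one, and let $I=\varnothing$ otherwise.
\end{example}

If one source serves all new observations, the sample behaves like a single replicate. To measure this, define the load of source $l$ and the expected sum of squared loads,
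\[
L_l(T)=\PP\big(l\in C(T)\mid(\CZ_i)_{i\in T}\big),\qquad c(r)=\E\sum_{l=1}^rL_l([r])^2 .
\]
We observe $k\ge2$ sources, and call $\kappa\ge1$ an \emph{effective number of sources} if
\begin{enumerate}[label=S.\arabic*:,ref=S.\arabic*,leftmargin=3em,start=4]
\item\label{S4} $M^2\le k/\kappa$, and $r\,c(r)\le k/\kappa$ for $1\le r<k$.
\end{enumerate}

\begin{example}\label{ex.kappa}
In Example \ref{ex.rules}(a), if the source sizes differ by a factor at most $b\le k$, then $c(r)\le b/r$ and we can take $\kappa=k/b$. For a general rule, suppose that source $l$ is eligible only when $Z$ falls in a region, determined by $\CZ_l$, of probability at most $\delta$. Then $c(r)\le M\delta$, so we can take $\kappa=\min\{1/(M\delta),k/M^2\}$ whenever this is at least $1$. Only $\log\kappa$ affects the forecasting horizon, so for fixed $M$ any polynomially small $\delta$ gives the same order as $\kappa=k$.
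\end{example}

\section{The OOS error forecast}\label{sec.main}

\subsection{Estimating the OOS error with more sources}

For $j\notin T$, let $e(j,T)$ be the loss of the rule trained on $T$, averaged over the observations of source $j$ and over the uniform variables. The cross validation error with $r$ training sources is
\[
\h\mu_r=\frac1k\sum_{j=1}^k\binom{k-1}{r}^{-1}\sum_{T\subseteq[k]-j,\ |T|=r}e(j,T),\qquad 0\le r\le k-1 .
\]
It is unbiased for $\mu(r)$. For Example \ref{ex.rules}(a) with equal source sizes, $\h\mu_{k-1}$ is the estimator of \citet{AM}. Fix $K\ge k$ and put
\[
\beta=M/m,\qquad \tau=(k/K)^m,\qquad u=\min\{\tau,1/2\}\log\kappa .
\]
Let $\Delta^j\h\mu_0=\sum_{r=0}^j(-1)^{j-r}\binom jr\h\mu_r$ and $\gamma(\alpha,u)=\Gamma(\alpha)^{-1}\int_0^ux^{\alpha-1}e^{-x}dx$. Our forecast is
\begin{equation}\label{eq.est}
\widetilde\mu(K)=\sum_{j=0}^{k-1}\binom{k-1}{j}\Big(\frac Kk\Big)^{j}\,\gamma\Big(2\beta+1+\frac jm,\ u\Big)\,\Delta^j\h\mu_0 .
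\end{equation}
This is a damped version of Newton's formula $\mu(K)=\sum_j\binom Kj\Delta^j\mu(0)$. Damping an unstable series by tail probabilities is the device of \citet{OSW}. The weights here are different and depend on the order $m$. The forecast uses the rule only through its cross validation errors and the numbers $M$, $m$, $\kappa$.

\subsection{Bias and variance of $\widetilde\mu(K)$}

For a function $f$ on the subsets of a finite set $S$, and a complex number $s$, write
\[
\av{f}_s=\sum_{T\subseteq S}s^{|T|}(1-s)^{|S|-|T|}f(T).
\]
For $s\in[0,1]$ this is the mean of $f$ when each element is kept independently with probability $s$. Call $A$ an \emph{$m$-avoidance function} if there is a family $\CI$ of sets of size at most $m$ such that $A(T)$ is the indicator that $T$ contains no member of $\CI$. If $\CI$ consists of $j$ disjoint sets of size $m$, then $\av A_s=(1-s^m)^j$. Every other family is a mixture of these cases. Throughout, fractional powers are principal.

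\begin{theorem}\label{th.pos}
For every $m$-avoidance function $A$ there are numbers $a_j\ge0$ such that
\[
\av A_s=\sum_{j=0}^\infty a_j(1-s^m)^j\qquad\text{whenever } s=(1-x)^{1/m},\ |x|<1 .
\]
\end{theorem}

The statement was suggested by the Boij--S\"oderberg decomposition of Betti tables \citep{ES}, applied to the monomial ideal generated by $\CI$. Our proof is elementary and does not use that theory.

Theorem \ref{th.pos} lets us keep sources with a complex ``probability'' and still bound the result by real probabilities. Define the Poissonized error curve, an entire function, and its empirical counterpart:
\[
G(\lambda)=\sum_{r=0}^\infty e^{-\lambda}\frac{\lambda^r}{r!}\mu(r),\qquad
\h G(s)=\sum_{r=0}^{k-1}\binom{k-1}{r}s^r(1-s)^{k-1-r}\h\mu_r .
\]

\begin{theorem}\label{th.curve}
Assume \ref{S1}--\ref{S3}.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\lambda\ne0$ has argument $\theta$ with $|\theta|<\pi/(2m)$, then $|G(\lambda)|\le(\cos m\theta)^{-\beta}$.
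\item If \ref{S4} also holds, $\re w>1/2$ and $s=w^{-1/m}$, then
\[
\|\h G(s)-G(ks)\|_2\le\frac5{\sqrt\kappa}\left(\frac{|w|}{\re w-1/2}\right)^{2\beta}.
\]
\end{enumerate}
\end{theorem}

Part (a) controls the bias of the forecast and part (b) its stochastic error. Together they give the following bound.

\begin{theorem}\label{th.upper}
Under \ref{S1}--\ref{S4}, for every integer $K\ge k$,
\[
\|\widetilde\mu(K)-\mu(K)\|_2\le4e^{\beta}\Big(2+\frac u\beta\Big)^{2\beta+1/2}e^{-u}.
\]
In particular, when $M=m$ the error is at most $11(2+u)^{5/2}e^{-u}$, for every $m$.
\end{theorem}

\begin{remark}
(a) The sector in Theorem \ref{th.curve}(a) cannot be widened. Take $mJ$ equally likely kinds of sources, arranged in $J$ groups of $m$. Select a complete group at loss $0$ if there is one, and the empty pool at loss $1$ otherwise. Then $G(\lambda)=\{1-(1-e^{-\lambda/(mJ)})^m\}^J$. Hence $G(mJ^{1-1/m}z)\to\exp(-z^m)$ as $J\to\infty$, and the limit is unbounded on rays just outside the sector.

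(b) By Chebyshev's inequality, the bound of Theorem \ref{th.upper} divided by $\sqrt\alpha$ is the half-width of a confidence interval for $\mu(K)$ of level $1-\alpha$.

(c) The forecast also applies to the error conditional on the $K$ sources eventually recruited. By \ref{S2}, deleting source $l$ changes that error by at most $L_l([K])$. Its variance is therefore at most $c(K)$, by \ref{A.ES}.
\end{remark}

\subsection{On the limits of forecasting}

The next result covers all estimators, including those that know the rule and inspect the raw data.

\begin{theorem}\label{th.lower}
There is an absolute constant $c_0>0$ and, for each $m$, a best-pool rule with $M=m$, with the following property. Let $K\ge k$ and $1\le\kappa\le k/(2m^2)$. Every estimator $\h\mu$ based on $\CZ_1,\ldots,\CZ_k$ satisfies
\[
\sup_P\|\h\mu-\mu(K)\|_2\ge\frac{c_0\,e^{-v}}{1+v},\qquad v=\min\{\tau,1/2\}\log(m\kappa),
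\]
where the supremum is over the populations that satisfy \ref{S4}.
\end{theorem}

Let $R^*$ be the supremum, over all rules of size and order $m$, of the minimax root mean square error for $\mu(K)$ under \ref{S4}.

\begin{corollary}\label{cor}
Let $K\ge k$ and $m\le\kappa\le k/(2m^2)$.
\begin{enumerate}[label=\rm(\alph*)]
\item There is $c_m>0$, depending only on $m$, such that
\[
c_m(1+u)^{-1}\le\frac{R^*}{\kappa^{-\min\{(k/K)^m,\,1/2\}}}\le11(2+u)^{5/2}.
\]
\item Along any sequence of values of $(k,K,m,\kappa)$,
\[
R^*\to0\quad\Longleftrightarrow\quad(k/K)^m\log\kappa\to\infty .
\]
For fixed $m$ this means $K=o(k(\log\kappa)^{1/m})$. For $K=2k$ it means $\log_2\log\kappa-m\to\infty$.
\end{enumerate}
\end{corollary}

\section{Numerical illustration}\label{sec.num}

Table \ref{tab} evaluates the formulas of Corollary \ref{cor}; it is not a simulation. The exponent $1/2$ persists up to $K=2^{1/m}k$. After that point, a small increase in the pool size has a large effect. For $K=2k$, the rate is $\kappa^{-1/2}$ with single sources and $\kappa^{-1/8}$ with triples.

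\begin{table}[ht]
\centering
\caption{The minimax exponent $\min\{(k/K)^m,1/2\}$, and the horizon factor $(\log\kappa)^{1/m}$ at $\kappa=10^6$.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\toprule
$m$&$K=1.25k$&$K=1.5k$&$K=2k$&$K=4k$&horizon factor\\
\midrule
1&0.500&0.500&0.500&0.250&13.8\\
2&0.500&0.444&0.250&0.063&3.7\\
3&0.500&0.296&0.125&0.016&2.4\\
4&0.410&0.198&0.063&0.004&1.9\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec.disc}

Multi-source cross validation carries information about training sets larger than the one observed, for every stable selection rule whose load is spread over many sources. How far this information reaches depends on the order of interaction among the sources. It does not otherwise depend on the algorithm trained on the selected pool, and no parametric form for the error curve is needed.

The results have limitations. The sources are independent draws from one population, the loss is bounded, and a valid $\kappa$ must be supplied, for instance by design as in Example \ref{ex.kappa}. The constants make Theorem \ref{th.upper} a statement about rates, with no numerical guarantee for a handful of sources. The lower bound uses a rule built for the purpose, so a particular rule may be easier to forecast. Finally, \eqref{eq.est} uses exhaustive cross validation. An efficient version for $m\ge2$, and the exact power of $u$ in Corollary \ref{cor}(a), remain open.

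\appendix
\section{Some known results}\label{app.known}

\begin{enumerate}[label=A.\arabic*:,ref=A.\arabic*,leftmargin=3em]
\item\label{A.ES} (Efron--Stein; \citealp[Theorem 3.1]{BLM}.) Let $X$ be a square integrable function of independent variables, and let $X_l$ be any square integrable function of all but the $l$th. Then $\E|X-\E X|^2\le\sum_l\E|X-X_l|^2$. The complex case follows from the real one.

\item\label{A.L} (Laplace inversion of a convolution.) For $\alpha>0$, $u\ge0$ and $a>1$,
\[
\frac1{2\pi i}\int_{\re\zeta=a}\frac{e^{u(\zeta-1)}}{\zeta^\alpha(\zeta-1)}\,d\zeta=\gamma(\alpha,u).
\]

\item\label{A.PW} (Paley--Wiener; \citealp[Theorem 19.2]{Rudin}.) Let $\Psi$ be analytic for $\re\zeta>0$, with $(2\pi)^{-1}\int|\Psi(a+iy)|^2dy\le b^2$ for all $a>0$. Then $\Psi(\zeta)=\int_0^\infty e^{-\zeta x}h(x)\,dx$ with $\|h\|_{L^2}\le b$.

\item\label{A.LC} (Two-point bound; see \citealp[Chapter 2]{Tsy}.) The quantity $1+\chi^2$ is multiplicative over product laws, and the total variation distance satisfies $\mathrm{TV}\le\sqrt{\chi^2}/2$. For two laws, numbers $t_\pm$ and any statistic $\h t$,
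\[
\E_+(\h t-t_+)^2+\E_-(\h t-t_-)^2\ge(t_+-t_-)^2(1-\mathrm{TV})/2 .
\]
\end{enumerate}

\section{Proofs}\label{app.proofs}

\begin{proof}[Proof of Theorem \ref{th.pos}]
For $V\subseteq S$, let $\chi_V(T)$ be the indicator of $V\subseteq T$. These functions form a basis, and $\av{\chi_V}_s=s^{|V|}$. The linear operator
\[
(\CN f)(T)=\sum_{l\in S}\{f(T)-f(T-l)\}
\]
satisfies $\CN\chi_V=|V|\chi_V$. The function $x\mapsto\av A_{(1-x)^{1/m}}$ is analytic for $|x|<1$; let $a_j$ be its Taylor coefficients. The coefficient of $x^j$ in $(1-x)^{d/m}$ is $(j!\,m^j)^{-1}\prod_{i=0}^{j-1}(im-d)$, and $\chi_V(S)=1$. By linearity,
\begin{equation}\label{eq.aj}
j!\,m^ja_j=\Big[\prod_{i=0}^{j-1}(im-\CN)A\Big](S).
\end{equation}

Let $\CK_j$ be the set of nonnegative linear combinations of products $\chi_VA'$, where $|V|\le jm$ and $A'$ is an $m$-avoidance function. Its members are nonnegative, and $A\in\CK_0$. By \eqref{eq.aj}, it suffices to show that $jm-\CN$ maps $\CK_j$ into $\CK_{j+1}$.

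Take such a product. Separating the terms $l\in V$ from the others gives
\begin{equation}\label{eq.cone}
[(jm-\CN)(\chi_VA')](T)=(jm-|V|)\chi_V(T)A'(T)+\sum_{l\notin V}\chi_V(T)\{A'(T-l)-A'(T)\}.
\end{equation}
The first term is in $\CK_j\subseteq\CK_{j+1}$. Let $I_1,I_2,\ldots$ be the sets avoided by $A'$. Since $A'$ is a decreasing indicator, $A'(T-l)-A'(T)=A'(T-l)\{1-A'(T)\}$. Splitting according to the first $I_p$ contained in $T$, we obtain
\[
A'(T-l)-A'(T)=\sum_p\chi_{I_p}(T)\Big[A'(T-l)\prod_{p'<p}\{1-\chi_{I_{p'}}(T)\}\Big].
\]
The bracket is an $m$-avoidance function. Its family consists of the $I_{p'}$ that do not contain $l$, together with the $I_{p'}$ with $p'<p$. Moreover $\chi_V\chi_{I_p}=\chi_{V\cup I_p}$ and $|V\cup I_p|\le(j+1)m$. Thus the second term of \eqref{eq.cone} is in $\CK_{j+1}$.
\end{proof}

For $\re w>1/2$ define
\[
s=w^{-1/m},\qquad\eps=(1-|1-1/w|)^{1/m}\in(0,1],\qquad\rho=|s|/\eps .
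\]
Then $\rho^m=1/(|w|-|w-1|)=(|w|+|w-1|)/(2\re w-1)$, so
\begin{equation}\label{eq.rho}
1\le\rho^m\le\frac{|w|}{\re w-1/2}.
\end{equation}
Let $\PP_\eps$ and $\E_\eps$ refer to a random set $T\subseteq S$ that contains each element independently with probability $\eps$.

\begin{lemma}\label{lem.dom}
Assume \ref{S1}--\ref{S3}. Fix $Z$ and $(\CZ_l,U_l)_{l\in S}$, and put $f(T)=\ell(C(T))$. Then, for $l\in S$,
\[
|\av f_s|\le\rho^M,\qquad|\av{f(T)-f(T-l)}_s|\le\rho^{2M}\,\PP_\eps(l\in C(T)).
\]
\end{lemma}

\begin{proof}
With $x=1-1/w$ we have $s=(1-x)^{1/m}$ and $\eps=(1-|x|)^{1/m}$. Theorem \ref{th.pos} gives $|\av A_s|\le\sum_ja_j|x|^j=\av A_\eps$ for every $m$-avoidance function $A$. Next, $\av{\chi_VA}_s$ equals $s^{|V|}$ times the corresponding average of $A(\cdot\cup V)$, which is an $m$-avoidance function on $S\setminus V$. Hence
\begin{equation}\label{eq.dom}
|\av{\chi_VA}_s|\le\rho^{|V|}\av{\chi_VA}_\eps .
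\end{equation}

For $B\subseteq S$, let $A_B$ avoid the sets $I\subseteq S\setminus B$ with $|I|\le m$ and $C(B\cup I)\ne B$. If $C(T)=B$, then $B\subseteq T$, and $A_B(T)=1$ by \ref{S2}. The converse holds by \ref{S3}. So the indicator of $C(T)=B$ is $\chi_B(T)A_B(T)$. Applying \eqref{eq.dom} and summing over $|B|\le M$ proves the first bound.

By \ref{S2}, $f(T)=f(T-l)$ unless $l\in C(T)$. For $l\in B$ and $l\notin B'$, the indicator of the event $\{C(T)=B,\ C(T-l)=B'\}$ is
\[
\chi_{B\cup B'}(T)\,A_B(T)\,A_{B'}(T-l).
\]
The last two factors form an $m$-avoidance function of $T$. On this event $f(T)-f(T-l)$ is the constant $\ell(B)-\ell(B')\in[-1,1]$. Apply \eqref{eq.dom} and sum over $B$ and $B'$, using $|B\cup B'|\le2M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.curve}]
For $j\notin S$, let $g(j,S)=\av{e(j,\cdot)}_s$, the average being over subsets of $S$. Let $g_0(S)$ be its expectation over $\CZ_j$ alone, and put
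\[
G_n(s)=\E g_0([n])=\sum_{r=0}^n\binom nrs^r(1-s)^{n-r}\mu(r).
\]
Write $\Lambda=\rho^{2M}$. Averaging Lemma \ref{lem.dom} over the observations of source $j$ and the uniform variables gives
\begin{equation}\label{eq.g}
|g(j,S)|\le\rho^M,\qquad|g(j,S)-g(j,S-l)|\le\Lambda\,\pi_l(j,S),
\end{equation}
where $\pi_l(j,S)$ is the corresponding average of $\PP_\eps(l\in C(T))$. We have $0\le\pi_l\le1$ and $\sum_l\pi_l\le M$. By symmetry, $\E\pi_l\le M/|S|$.

(a) Take $w=(n/\lambda)^m$, so that $s=\lambda/n$ and $\re w\to\infty$ with $n$. By \eqref{eq.g} and \eqref{eq.rho}, $\limsup_n|G_n(\lambda/n)|\le(\cos m\theta)^{-\beta}$. Also $G_n(\lambda/n)\to G(\lambda)$ by dominated convergence, since the $r$th term is at most $e^{|\lambda|}|\lambda|^r/r!$ in modulus.

(b) Let $S_j=[k]-j$ and $\xi_j=g(j,S_j)-g_0(S_j)$. Since $\h G(s)=k^{-1}\sum_jg(j,S_j)$,
\begin{equation}\label{eq.three}
\h G(s)-G(ks)=\frac1k\sum_j\xi_j+\frac1k\sum_j\{g_0(S_j)-G_{k-1}(s)\}+\{G_{k-1}(s)-G(ks)\}.
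\end{equation}

For the first term we use the argument of \citet{RW}. For $i\ne j$, let $\xi_{j,i}$ be $\xi_j$ computed with source $i$ deleted. Both $\xi_j$ and $\xi_{j,i}$ have mean zero given all sources other than $j$, while $\xi_{i,j}$ does not involve source $j$. The same holds with $i$ and $j$ exchanged. Therefore
\[
|\E\xi_j\overline{\xi_i}|=\big|\E(\xi_j-\xi_{j,i})\overline{(\xi_i-\xi_{i,j})}\big|\le\E|\xi_j-\xi_{j,i}|^2\le\Lambda^2\E\pi_i(j,S_j)^2\le\frac{\Lambda^2M}{k-1}.
\]
As $\E|\xi_j|^2\le\Lambda^2$, the first term has mean square at most $\Lambda^2(1+M)/k\le2\Lambda^2/\kappa$.

For the second term take $S=[k-1]$. By \eqref{eq.g}, $|g_0(S)-g_0(S-l)|\le\Lambda\,\E_\eps L_l(T)$. Since $L_l(T)=0$ unless $l\in T$, Cauchy--Schwarz gives $\{\E_\eps L_l(T)\}^2\le\eps\,\E_\eps L_l(T)^2$. By \ref{S4} and $c(0)=0$, we have $c(r)\le2k/\{\kappa(r+1)\}$ for $0\le r<k$. Thus \ref{A.ES} yields
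\[
\E|g_0(S)-G_{k-1}(s)|^2\le\Lambda^2\eps\,\E_\eps c(|T|)\le\frac{2\Lambda^2k\eps}{\kappa}\,\E_\eps\frac1{|T|+1}\le\frac{2\Lambda^2}\kappa,
\]
because $|T|$ is binomial with parameters $k-1$ and $\eps$. By convexity, the same bound holds for the average over $j$.

For the third term, \eqref{eq.g} gives
\begin{equation}\label{eq.step}
|G_n(s)-G_{n-1}(s)|\le\Lambda M/n\qquad(n\ge1).
\end{equation}
Let $n\ge2$ and let $Q$ be Poisson with mean $n$. Then $G(ns)=\E G_Q(s)$, $\E(Q+1-n)^2=n+1$ and $\E(Q+1)^{-2}\le2\E\{(Q+1)(Q+2)\}^{-1}\le2/n^2$. Summing \eqref{eq.step} and applying Cauchy--Schwarz,
\begin{equation}\label{eq.poi}
|G_{n-1}(s)-G(ns)|\le\Lambda M\,\E\frac{|Q+1-n|}{\min\{Q+1,n\}}\le\Lambda M\frac{\sqrt{3(n+1)}}{n}\le\frac{2.13\,\Lambda M}{\sqrt n}.
\end{equation}
Take $n=k$ and use $M/\sqrt k\le\kappa^{-1/2}$. The norm of \eqref{eq.three} is then at most $(2\sqrt2+2.13)\Lambda\kappa^{-1/2}\le5\Lambda\kappa^{-1/2}$, and \eqref{eq.rho} completes the proof.
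\end{proof}

\begin{proof}[Proof of Theorem \ref{th.upper}]
We write the forecast as a continuation formula of Carleman type. For $\re\zeta>0$ let
\[
F(\zeta)=G(K\zeta^{-1/m}),\qquad\h F(\zeta)=\h G\big((K/k)\zeta^{-1/m}\big).
\]
Put $\eta=(2+u/\beta)^{-1}$, $a_0=\max\{1,1/(2\tau)\}$ and $a=a_0+\eta$. Then $\eta\le1/2$, $u\eta\le\beta$ and $e^{ua_0}=\sqrt\kappa$. Define
\[
\mathcal J(F)=\frac1{2\pi i}\int_{\re\zeta=a}F(\zeta)\frac{e^{u(\zeta-1)}}{\zeta^{2\beta+1}(\zeta-1)}\,d\zeta .
\]
Since $\h G(s)=\sum_j\binom{k-1}js^j\Delta^j\h\mu_0$, formula \ref{A.L} shows that $\mathcal J(\h F)=\widetilde\mu(K)$. Below, $y$ is the imaginary part of $\zeta$.

By Theorem \ref{th.curve}(a), $|F(\zeta)|\le(|\zeta|/\re\zeta)^\beta$. The integrand of $\mathcal J(F)$ is therefore $O(|\zeta|^{-\beta-2})$ in the strip $\eta\le\re\zeta\le a$. Move the contour to $\re\zeta=\eta$, collecting the residue $F(1)=G(K)$. On the new line $|\zeta-1|\ge1/2$. Since $\beta\ge1$, we also have $\int|\zeta|^{-\beta-1}dy\le\eta^{1-\beta}\int|\zeta|^{-2}dy=\pi\eta^{-\beta}$. Hence
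\begin{equation}\label{eq.bias}
|\mathcal J(F)-G(K)|\le e^{u\eta-u}\eta^{-2\beta}\le e^{\beta-u}\eta^{-2\beta}.
\end{equation}

On the line $\re\zeta=a$, apply Theorem \ref{th.curve}(b) with $w=\tau\zeta$. Here $\re w-1/2\ge\tau\eta$, so $\|\h F(\zeta)-F(\zeta)\|_2\le5\kappa^{-1/2}(|\zeta|/\eta)^{2\beta}$. By Cauchy--Schwarz,
\[
\int\frac{dy}{|\zeta||\zeta-1|}\le\frac\pi{\sqrt{a(a-1)}}\le\frac{\pi}{\sqrt\eta}.
\]
Minkowski's integral inequality now gives
\begin{equation}\label{eq.noise}
\|\mathcal J(\h F)-\mathcal J(F)\|_2\le\tfrac52\,\kappa^{-1/2}e^{u(a-1)}\eta^{-2\beta-1/2}\le\tfrac52\,e^{\beta-u}\eta^{-2\beta-1/2}.
\end{equation}

Finally, at $w=1$ we have $s=\rho=1$ and $G_n(1)=\mu(n)$. So \eqref{eq.step} and \eqref{eq.poi} with $n=K$ give $|G(K)-\mu(K)|\le3M/\sqrt K\le3e^{-u}$. Add this to \eqref{eq.bias} and \eqref{eq.noise}, and use $\sqrt\eta\le0.71$ and $e^\beta\eta^{-2\beta-1/2}\ge15$. The total is at most $4e^{\beta-u}\eta^{-2\beta-1/2}$.
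\end{proof}

Theorem \ref{th.lower} is reduced to a problem about Poisson mixtures. The analytic method in the next lemma follows \citet{PW}. We need a bound that is uniform in $\tau$, so we give the full proof.

\begin{lemma}\label{lem.mix}
Let $N\ge1$, $0<\tau\le1$ and $\nu=\min\{\tau,1/2\}\log N$. Let $X_1,\ldots,X_N\ge0$ be independent with law $\Pi$. Given these, let $Y_a$ be independent Poisson variables with means $\tau X_a$. Put $W=N^{-1}\sum_ae^{-X_a}$. There are three laws $\Pi$ such that every estimator $\h W$ based on $Y_1,\ldots,Y_N$, possibly randomized, satisfies
\[
R:=\max_\Pi\|\h W-W\|_2\ge\frac{e^{-\nu}}{768(\nu+7)} .
\]
\end{lemma}

\begin{proof}
First let $\Pi$ be uniform on $\{0,1\}$. The event $Y_a=0$ has probability at least $1/2$. On this event the posterior probability of $X_a=1$ lies in $[1/(1+e),1/2]$. The Bayes risk $N^{-1}\E\Var(e^{-X_1}\mid Y_1)$ is therefore at least $1/(36N)$, and
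\begin{equation}\label{eq.easy}
R\ge\frac1{6\sqrt N}.
\end{equation}
This settles the case $\tau\ge1/2$.

Let $\tau<1/2$, and put $\Psi(\zeta)=e^{-\nu/\zeta}\zeta^2(1+\zeta)^{-4}$. For $\re\zeta>0$,
\begin{equation}\label{eq.psi}
|\Psi(\zeta)|\le\frac{|e^{-\nu/\zeta}|}{|1+\zeta|^2},\qquad|\Psi'(\zeta)|\le\frac{(\nu+6)|e^{-\nu/\zeta}|}{|1+\zeta|^2},\qquad|e^{-\nu/\zeta}|\le1 .
\end{equation}
Apply \ref{A.PW} to $\Psi$ and $\Psi'$. It follows that $\Psi$ is the Laplace transform of a function $h$ with $\|h\|_{L^2}\le1/2$ and $\|xh\|_{L^2}\le(\nu+6)/2$. This function is real, because $\Psi$ is real on the positive axis. Moreover $\|h\|_{L^1}\le\|(1+x)h\|_{L^2}\le(\nu+7)/2$ and $\int h=\Psi(0+)=0$. Let $f_+$ and $f_-$ be the positive and negative parts of $h/\{4(\nu+7)\}$. They have a common integral $\omega\le1/16$.

Let $\Pi_*$ be the law of $\xi V/\{\tau(1-V)\}$, with $\xi$ standard exponential and $V$ an independent uniform variable. Under $\Pi_*$ the count is geometric given $V$, so $\PP(Y_1=r)=\int_0^1(1-t)t^rdt=1/\{(r+1)(r+2)\}$. The other two laws are
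\[
\Pi_\pm=\tfrac12\Pi_*+f_\pm(x)\,dx+(\tfrac12-\omega)\delta_0 .
\]
Let $p_\pm(r)$ be the resulting probabilities of $Y_1=r$, and $d_r=p_+(r)-p_-(r)$. Then
\[
\Phi(z):=\sum_rd_rz^r=\frac{\Psi(\tau(1-z))}{4(\nu+7)},\qquad|z|<1 .
\]
In the unit disc $\re\{1/(1-z)\}>1/2$, so the exponential factor in \eqref{eq.psi} is at most $e^{-\nu/(2\tau)}=N^{-1/2}$. Thus $|\Phi(z)+z\Phi'(z)|\le1/(4\sqrt N)$, and Parseval's identity gives $\sum_r(r+1)^2d_r^2\le1/(16N)$. Since $p_-(r)\ge1/\{4(r+1)^2\}$, we get $\chi^2(p_+\|p_-)\le1/(4N)$. By \ref{A.LC}, the two laws of $(Y_1,\ldots,Y_N)$ have $\mathrm{TV}\le1/2$.

The means of $W$ under $\Pi_\pm$ differ by
\[
\delta=\frac{\Psi(1)}{4(\nu+7)}=\frac{e^{-\nu}}{64(\nu+7)},
\]
and $\Var W\le1/(4N)$ under either law. By \ref{A.LC}, the triangle inequality and \eqref{eq.easy},
\[
R\ge\frac\delta3-\frac1{2\sqrt N}\ge\frac\delta3-3R .
\]
Hence $R\ge\delta/12$.
\end{proof}

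\begin{proof}[Proof of Theorem \ref{th.lower}]
We use additive secret sharing, so that fewer than $m$ members of a pool reveal nothing about its value.

\emph{The rule.} A source is one observation $(a,i,\sigma)$. It consists of a type $a\in\mathbb N$, an identity $i\in\mathbb N$, and a finitely supported table of bits $\sigma(a',I)$, indexed by types $a'$ and sets $I$ of $m$ identities. Consider a new observation of type $a$. A pool is \emph{good} if it has $m$ distinct identities, forming a set $I$, and the bits $\sigma(a,I)$ of its members have an odd sum. Good pools score $1$, the empty pool scores $0$, and all others score $-1$. The loss is $0$ for a good pool and $1$ otherwise. This is a best-pool rule that depends only on $m$.

\emph{A random population.} Let $N=\lceil4m\kappa\rceil$ and let $J$ be large. Draw $X_1,\ldots,X_N$ from one of the laws of Lemma \ref{lem.mix}. For $a\in[N]$ and $I\subseteq[J]$ with $|I|=m$, draw independent bits $b_{a,I}$ with
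\[
\PP(b_{a,I}=0\mid X)=\exp\Big\{-X_a\Big/\binom Km\Big\}.
\]
Independently for each $(a,I)$, draw $(\sigma_i(a,I))_{i\in I}$ uniformly among the bit vectors with sum $b_{a,I}$ modulo $2$. All other entries are zero. Let $P$ be the law of $(a,i,\sigma_i)$, with $(a,i)$ uniform on $[N]\times[J]$.

Both $\mu(K)$ and $c(r)$ are averages, over tuples of identities, of functions bounded by $m$. Each such function depends only on the $b_{a,I}$ with $I$ inside the tuple. Given $X$, disjoint tuples contribute independent terms. As $J\to\infty$, the proportion of pairs of tuples that intersect tends to zero, and so does the proportion of tuples with a repeated identity. Hence, uniformly in $X$, each average converges in $L^2$ to the conditional mean of a term with distinct identities.

For $\mu(K)$ this limit is $W=N^{-1}\sum_ae^{-X_a}$. For $c(r)$, write $L_l([r])=N^{-1}\sum_aL_{l,a}$, where $L_{l,a}$ is the selection probability for a new observation of type $a$. Then $L_{l,a}\le1$ and $\sum_lL_{l,a}\le m$. Given $X$ and distinct identities, the $L_{l,a}$ are independent across types, and have means at most $m/r$ by symmetry. Separating equal from unequal types, the limit of $r\,c(r)$ is at most
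\[
\frac{rm}N+m^2\le\frac{k}{4\kappa}+\frac k{2\kappa}<\frac k\kappa\qquad(1\le r<k).
\]
So $P$ satisfies \ref{S4} with probability tending to one.

\emph{Simulating the sample.} Suppose we are given the counts $Y_a$ of Lemma \ref{lem.mix}. Since $\tau'=\binom km/\binom Km\le\tau$, we can thin them to Poisson counts $Y_a'$ with means $\tau'X_a$. Draw $k$ independent uniform pairs $(a,i)$. The identities are distinct with probability at least $1-k^2/J$, and on the complementary event we output arbitrary data.

For each $a$, throw $Y'_a$ balls uniformly into the $\binom km$ sets of $m$ sampled identities. Put $b_{a,I}=1$ if $I$ receives a ball and $b_{a,I}=0$ otherwise. Given $X$, these bits are independent and have the required law. Generate their shares as above. Any other set $I$ has fewer than $m$ sampled members, whose shares are independent fair bits whatever the value of $b_{a,I}$, so we generate them as such. This procedure uses neither $X$ nor $\Pi$. It reproduces the joint law of $(X,\CZ_1,\ldots,\CZ_k)$ to within $k^2/J$ in total variation.

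\emph{Conclusion.} Let $\h\mu$ have root mean square error at most $R$ for all $P$ satisfying \ref{S4}. We may assume that it takes values in $[0,1]$. Applying it to the simulated sample gives an estimator $\h W$ with $\|\h W-W\|_2\le R+o(1)$ as $J\to\infty$, under each of the three laws. Lemma \ref{lem.mix} yields $R\ge e^{-\nu}/\{768(\nu+7)\}$. Since $N\le5m\kappa$, we have $\nu\le v+1$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from Theorems \ref{th.upper} and \ref{th.lower}, because $v\le u+(\log m)/2$. For (b), the condition $m\le\kappa$ gives $v\le2u$. Hence
\[
\frac{c_0\,e^{-2u}}{1+2u}\le R^*\le11(2+u)^{5/2}e^{-u},
\]
so $R^*\to0$ if and only if $u\to\infty$. Finally, $\tfrac12\tau\log\kappa\le u\le\tau\log\kappa$.
\end{proof}

\end{document}
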